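# Resource allocation under $m$ budgets takes about $\sqrt m$ trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker divides a budget between $K$ resources with unknown concave returns, subject to $m$ further linear constraints. Only feasible allocations can be tried, and a trial reveals the marginal returns at that allocation. We give a deterministic algorithm that finds an $\varepsilon$-optimal allocation in $\sqrt{m+1}\,\mathrm{polylog}(K/\varepsilon)$ trials. It needs no smoothness, curvature or conditioning assumption. We also prove that the exponent $1/2$ is optimal, even for randomized algorithms and polynomially many resources. With noisy gradients, the algorithm adapts to the Łojasiewicz exponent while changing its allocation only $\widetilde O(\sqrt{m+1})$ times.

**Keywords:** resource allocation, separable optimization, oracle complexity, adaptive algorithms

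## 1 Introduction

A planner who divides money between activities with diminishing returns usually has to respect other budgets too, such as labor, energy or bandwidth. The returns are unknown and are learned by putting allocations into practice. Every experiment must therefore satisfy all the budgets, and every new experiment requires a reorganization. We ask how many different allocations have to be tried.

Fontaine, Mannor and Perchet (2020) studied this model with a single budget and noisy gradient feedback. They observed that separability makes binary search possible. With two resources, their algorithm tries $O(\log T)$ allocations over $T$ steps and adapts to the regularity of the returns. With $K$ resources, it nests binary searches in a tree and tries up to $(\log T)^{\log_2 K}$ allocations. The tree relies on there being one budget. This leaves open how much of the efficiency of binary search survives with many resources and many budgets.

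General convex optimization gives $O(K\log(1/\varepsilon))$ feasible queries by cutting planes, or $O(\log K/\varepsilon^2)$ by mirror descent (Nemirovski and Yudin, 1983). Methods for separable or decomposable objectives (Hochbaum and Shanthikumar, 1990; Dong et al., 2022) evaluate each summand at points of their choice, which need not form a feasible allocation. The same is true of dual decomposition, which takes $\widetilde O(m)$ price updates. The $\widetilde O(\sqrt{\mathrm{rank}})$ iteration bound of Lee and Sidford (2014) concerns programs whose data are known.

Related query models have been studied for congestion games (Fearnley et al., 2013) and for finite-armed bandits with knapsacks and few switches (Simchi-Levi et al., 2019). A square-root lower bound is known for parallel convex optimization (Bubeck et al., 2019), but it hides directions in a non-separable objective. Here every direction is known, and only univariate functions are hidden.

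**High-level description of the results and organization of the paper.** Let $\mu=\min\{\sqrt{m+1},1/\varepsilon\}$. We show that $\mu\,\mathrm{polylog}(K/\varepsilon)$ trials always suffice and that $\mu^{1-o(1)}$ can be necessary. To our knowledge, this is the first high-accuracy bound for feasible queries that is polylogarithmic in $K$ and sublinear in $m$.

Section 2 states the model and the theorems. Section 3 presents the algorithm, which chooses its experiments so as to refute every price vector that could certify a lack of progress. Section 4 explains the lower bound, and Section 5 treats noise. The remaining proofs are in the appendices. Throughout, we count queries and make no claim about running time.

## 2 Model and Assumptions

### 2.1 Problem setting

Let $\Delta^K$ be the probability simplex. The decision maker knows the nonempty set
$$\mathcal X=\{x\in\Delta^K: Ax\le b\},\qquad A\in\mathbb R^{m\times K},$$
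and wants to maximize $F(x)=\sum_k f_k(x_k)$ over it. The case $m=0$ is the setting of Fontaine et al. Adding multiples of $\sum_kx_k=1$ to the constraints makes $A$ nonnegative, so they can always be read as budgets.

**Assumption 1.** $f_k(u)=\int_0^u g_k$ for an unknown non-increasing function $g_k:[0,1]\to[-1,1]$.

A *query* is a point $x\in\mathcal X$, and its answer is $(g_k(x_k))_{k\le K}$. Write $F^\star=\max_{\mathcal X}F$. A point $x$ is $\varepsilon$-optimal if its *gap* $F^\star-F(x)$ is at most $\varepsilon$. Every gap is at most $2$.

### 2.2 The complexity of the problem

For $\varepsilon\in(0,1]$, set $L=\log(2K/\varepsilon)$ and $\mu=\min\{\sqrt{m+1},1/\varepsilon\}$.

**Theorem 1.** *For every $\mathcal X$, a deterministic algorithm finds an $\varepsilon$-optimal allocation with*
$$O\big(\min\{\sqrt{m+1}\,L^7,\ L^2/\varepsilon\}\big)$$
*queries. The implied constant is universal.*

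**Theorem 2.** *For every $\eta>0$ there is a constant $C$ with the following property. If $\mu\ge C$ and $K\ge\mu^C$, there is a set $\mathcal X$ with $m$ constraints on which every randomized algorithm needs at least $\mu^{1-\eta}/C$ queries to find an $\varepsilon$-optimal allocation with probability $2/3$. This holds for smooth non-decreasing returns, even if the values $f_k(x_k)$ are observed too.*

In particular, no bound of the form $m^{\alpha}\,\mathrm{polylog}(K/\varepsilon)$ holds with $\alpha<1/2$.

## 3 Exact gradient feedback and $m$ constraints

### 3.1 A local problem

Let $\delta=2^{-J}$ be the largest power of two not exceeding $\varepsilon/(288K)$, so that $J=O(L)$. Fix a current point $x\in\mathcal X$ and a target $\tau>0$, and put $\mathcal Z=\mathcal X-x$.

In the *local problem*, the objective is $H(z)=\sum_kh_k(z_k)$. Here $h_k(u)=\int_0^uh_k'$ for a non-increasing step function $h_k':[-1,1]\to[-1,1]$. This function is known on an interval $I_k$, initially $[-\min(\delta,x_k),\delta]$. A *probe* at $z\in\mathcal Z$ extends each $I_k$ just enough to contain $z_k$. Let $B=\prod_kI_k$ be the explored box. A procedure *solves* the local problem if, when it stops,
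$$\max_{\mathcal Z}H\ge\tau\quad\Longrightarrow\quad\max_{B\cap\mathcal Z}H\ge\tau/18 .$$

**Lemma 3.** *Suppose a deterministic procedure solves the local problem with $P(\tau)$ probes. Then an $\varepsilon$-optimal allocation can be found with $\sum_j(1+JP(\tau_j))$ queries. The sum is over the $O(L)$ targets $\tau_j=\frac12(287/288)^j$, $j\ge0$, that exceed $\varepsilon/4$.*

This reduction is a form of iterative refinement (Adil et al., 2019). It also shows where the difficulty lies. If infeasible queries were allowed, two probes would reveal $H$ on all of $\mathcal Z$.

### 3.2 Insights on the main algorithm

Each coordinate has two *sides* $i=(k,\pm)$. Write $\ell_i(z)=\pm z_k$, and let $\bar\imath$ be the opposite side. The explored length of side $i$ is $a_i=\max_B\ell_i$, and its outward slope is $\sigma_i=\pm h_k'(\pm a_i)$. Probes can only decrease $\sigma_i$.

Extend $h_k$ linearly outside $I_k$ with these slopes, and call the result $\bar h_k$. The concave function $\overline H=\sum_k\bar h_k$ dominates $H$, equals $H$ on $B$, and decreases with each probe. Define the optimistic set
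$$Q=\{z\in\mathcal Z:\overline H(z)\ge\tau\}.$$
A finitely supported random point $Z$ of $\mathcal Z$ has a *profile* $c$ and an *effective profile* $\tilde c$, given by
$$c_i=\mathbb E\,\ell_i(Z)_+,\qquad \tilde c_i=(2c_i-c_{\bar\imath})_+ .$$
A few probes explore the whole effective profile.

**Lemma 4.** *For every such $Z$, there are $O(L^2)$ probes after which $a_i\ge\tilde c_i/4$ for all sides with $\tilde c_i\ge\delta$.*

Let $V\subset\mathbb R^K$ be the span of the rows of $A$ and the all-ones vector, so $\dim V\le m+1$. Call $y\in V$ a *certificate* if $\|y\|_\infty\le R$ and
$$\max_{z\in B}\big(H(z)-\langle y,z\rangle\big)+\max_{z\in\mathcal Z}\langle y,z\rangle\le\tau/18. \tag{1}$$
The constant $R>0$, given by the next lemma, depends only on $A$ and will not enter the number of queries. A certificate for the current box is also a certificate for every earlier box. Put
$$\gamma_i(y)=(\sigma_i-\ell_i(y))_+,\qquad M(y)=\tau+\langle\gamma(y),c\rangle .$$

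**Lemma 5.** *For a suitable $R=R(A)$, a certificate exists whenever $\max_{B\cap\mathcal Z}H\le\tau/18$. If $Z$ takes values in $Q$, any two certificates $y,y'$ satisfy*

- *(a) $\langle\gamma(y),a\rangle\le\tau/18$;*
- *(b) $\langle\gamma(y),\tilde c\rangle\ge M(y)-\tau/18$;*
- *(c) $\sum_k\mathbb E|Z_k|\,|y_k-y_k'|\le2M(y)+2M(y')$.*

By (a) and (b), a certificate survives only if a constant share of the $\gamma(y)$-weighted profile keeps landing on unexplored ground. We can prevent this for $e^{\Lambda}$ price vectors at once, in $\widetilde O(\Lambda)$ rounds. An accurate net of $V$ would need $\Lambda\approx m$. We use a much coarser net, whose error is bounded by a single weight vector and costs $\widetilde O(m/\Lambda)$ further rounds. Balancing the two terms gives $\sqrt m$.

**Lemma 6.** *There are a universal constant $C_0$ and a continuous map $d\mapsto\omega(d)$ from $(0,\infty)^K$ to itself, with $\sum_k\omega_kd_k\le m+1$, such that the following holds for all $\Lambda\ge1$. Let $Y\subset V$ have diameter at most $\rho$ in the norm $\sum_kd_k|y_k|$. Then $Y$ contains a net of at most $\exp(C_0\Lambda\log 2K)$ points such that each $y\in Y$ has a net point $y'$ with*
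$$|y_k-y_k'|\le\rho\,\omega_k/\Lambda\quad\text{for all }k.$$

This is the entropy estimate of Bourgain, Lindenstrauss and Milman (1989) for the weights of Lewis (1978). Appendix A includes a proof.

### 3.3 Description of the main algorithm

For a large universal constant $C_1$, set
$$\Lambda=\sqrt{m+1},\quad\bar J=J+2,\quad n_0=\lceil C_1L^2\Lambda\rceil,\quad n=2Jn_0,\quad\mathcal T=nJe^{C_0\Lambda\log2K}.$$
For a profile $c$, let $\omega[c]$ be the weights of Lemma 6 for $d_k=c_{k,+}+c_{k,-}+\tau/(2KR)$. Both sides of coordinate $k$ receive the weight $\omega_k$, so $\langle\omega[c],c\rangle\le\Lambda^2$.

The algorithm maintains three objects:

- *records* $r_i\in[\delta,2]$, initially $\delta$, with levels $q_i=\log_2(4/r_i)\in[1,\bar J]$;
- accumulated weights $\Omega_i$, initially $0$;
- a finite set of *tests*, initially empty. A test $\nu$ has a capital $W_\nu>0$ and a nonnegative vector $v_\nu$ that decreases over time.

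They define an affine function of a profile $u$:
$$\Phi(u)=\sum_\nu W_\nu\Big(\tau+\sum_iv_{\nu,i}q_iu_i\Big)+\frac1{n\Lambda^2\bar J}\sum_i\Omega_iq_iu_i .$$
The *update by a profile* $c$ is
$$r_i'=\max(r_i,\tilde c_i),\qquad\Omega'=\Omega+\omega[c],\qquad W_\nu'=W_\nu\,\frac{\tau+\sum_iv_{\nu,i}q_ic_i}{\tau+\sum_iv_{\nu,i}q_i'c_i}. \tag{2}$$
Let $\Phi_c$ denote the function $\Phi$ after this update.

**Algorithm 1.** For $t=1,\dots,n$, stop if $Q$ is empty, and otherwise do the following.

1. Let $\mathcal C$ be the set of profiles of random points of $Q$. Choose $c^t\in\mathcal C$ such that
$$\Phi_{c^t}(u)-\Phi(u)\le\Phi_{c^t}(c^t)-\Phi(c^t)\quad\text{for all }u\in\mathcal C. \tag{3}$$
Apply the update by $c^t$, and put $\omega^t=\omega[c^t]$.
2. For each $\lambda\in\{2\tau,4\tau,\dots,2^J\tau\}$, consider the current certificates $y$ with $M(y)\le\lambda$, where $M$ uses $c^t$. Take a net of them with precision $5\lambda\omega^t/\Lambda$. For each net point $y'$, create a test with capital $W_0=\delta/(\bar J\tau\mathcal T)$. Its vector is
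$$v_i=\big(\sigma_i-\ell_i(y')-5\lambda\omega^t_i/\Lambda\big)_+,$$
always evaluated with the latest slopes $\sigma$.
3. Make the probes of Lemma 4 for a random point of $Q$ with profile $c^t$.

Step 1 is possible for the following reason. The set $\mathcal C$ is the convex hull of a compact set, and the gradient $\Theta(c)$ of $u\mapsto\Phi_c(u)-\Phi(u)$ is continuous in $c$. By Brouwer's theorem, the projection of $c+\Theta(c)$ onto $\mathcal C$ equals $c$ for some $c\in\mathcal C$, and this point satisfies (3). Choosing a forecast against which a family of tests cannot gain is the idea of defensive forecasting (Vovk et al., 2005).

In Step 2, Lemma 5(c) bounds the relevant diameter by $4\lambda+\tau\le5\lambda$. Lemma 6 therefore supplies the nets, and at most $\mathcal T$ tests are created in total.

### 3.4 Analysis of the algorithm

**Proposition 7.** *Algorithm 1 solves the local problem with $O(\sqrt{m+1}\,L^5)$ probes.*

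*Proof.* There are $O(L^3\Lambda)$ rounds of $O(L^2)$ probes each. Suppose that $H(z^\star)\ge\tau$ for some $z^\star\in\mathcal Z$. Then $z^\star\in Q$ in every round. Let $u^\star$ be its profile.

A superscript $t$ on $a,r,\gamma,v$ refers to the start of round $t$. Call side $i$ *new* in round $t$ if $\tilde c^t_i>2r_i^t$. Let $e^t$ agree with $c^t$ on the new sides and vanish elsewhere. The level of a new side drops by at least $1$.

We will use one fact several times. If $a_i<\delta$, then $i=(k,-)$ and $a_i=x_k$, so every profile has $c_i\le a_i$. Hence $c_i\le a_i/\delta$ for every side and every profile. By Lemma 5(a), every certificate $y$ and every profile $c$ then satisfy
$$\tau\le\tau+\langle\gamma(y),c\rangle<\tau/\delta. \tag{4}$$

*Step 1: two stability bounds.* The update (2) leaves each test's contribution at $u=c^t$ unchanged. Thus (3) gives
$$\Phi_{c^t}(u^\star)-\Phi(u^\star)\le\frac1n-\frac1{n\Lambda^2\bar J}\sum_{s<t}\langle\omega^s,e^t\rangle .$$
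A new test has $v\le\gamma(y')$, so by (4) it adds at most $1/\mathcal T$ to $\Phi(u^\star)$. Probes can only decrease $\Phi(u^\star)$. Summing over the rounds,
$$\Phi_{\rm final}(u^\star)+\frac1{n\Lambda^2\bar J}\sum_{s<t\le n}\langle\omega^s,e^t\rangle\le2 .$$
All terms are nonnegative. The first consequence is
$$\sum_{s<t\le n}\langle\omega^s,e^t\rangle\le2n\Lambda^2\bar J. \tag{5}$$
The second is that every final capital is at most $2/\tau$. Apply $\log(\alpha/\alpha')\ge(\alpha-\alpha')/\alpha$ to the ratios in (2). For every test created in round $s$, this gives
$$\sum_{t>s}\frac{\langle v^t,e^t\rangle}{\tau+\langle v^t,c^t\rangle}\le\bar J\log\frac{2\bar J\mathcal T}\delta . \tag{6}$$

*Step 2: a certificate forces instability.* Suppose that $\max_{B\cap\mathcal Z}H<\tau/18$ at the end. Lemma 5 gives a vector $y$ that is a certificate in every round. Write $\gamma^t=\gamma^t(y)$ and $M_t=\tau+\langle\gamma^t,c^t\rangle$.

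Every side that is not new satisfies $\tilde c_i^t\le8a_i^t$. If $r_i^t>\delta$, this follows from Lemma 4. If $r_i^t=\delta$, then either $a_i^t\ge\delta$ or $c_i^t\le a_i^t$, and both cases suffice. Parts (a) and (b) of Lemma 5, together with $\tilde c\le2c$, now give
$$2\langle\gamma^t,e^t\rangle\ge M_t-\frac{9\tau}{18}\ge\frac{M_t}2. \tag{7}$$

*Step 3: the contradiction.* By (4), there is a $\lambda\in\{2\tau,\dots,2^J\tau\}$ for which $S=\{t:\lambda/2\le M_t<\lambda\}$ has at least $2n_0$ elements. By (5), one of the first $n_0$ elements $s$ of $S$ satisfies
$$\sum_{t>s}\langle\omega^s,e^t\rangle\le4J\bar J\Lambda^2 .$$
In round $s$, a test was created for a net point approximating $y$ at scale $\lambda$. For all $t>s$, its vector satisfies
$$v^t\le\gamma^t\le v^t+10\lambda\omega^s/\Lambda .$$
At least $n_0$ rounds $t\in S$ come after $s$. In each of them $\tau+\langle v^t,c^t\rangle\le\lambda$, so (7) yields
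$$\frac18\le\frac{\langle\gamma^t,e^t\rangle}\lambda\le\frac{\langle v^t,e^t\rangle}{\tau+\langle v^t,c^t\rangle}+\frac{10}\Lambda\langle\omega^s,e^t\rangle .$$
Summing over these rounds and using (6),
$$\frac{n_0}8\le\bar J\log\frac{2\bar J\mathcal T}\delta+40J\bar J\Lambda=O(L^2\Lambda+L\log n_0).$$
This is false when $C_1$ is large enough. ∎

For low accuracy, a simpler procedure is available.

**Proposition 8.** *The local problem can be solved deterministically with $O(1+L/\tau)$ probes.*

Theorem 1 follows from Lemma 3 and Propositions 7 and 8.

## 4 Lower bounds

We describe the construction behind Theorem 2. The proof is in Appendix B.

The resources are the edges of a layered graph. A hidden route follows $D$ random permutations, and every edge that leaves this route saturates at a small load. A feasible query can saturate only a few edges in each layer, so following the route takes $\Omega(D)$ queries.

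Exact flow conservation in this graph would need far more than $D^2$ equations. We keep only a few linear combinations of them. This creates a problem: flow that has left the hidden route can cover for further departures, and the error can grow exponentially along the layers.

To prevent this, we attach a tag to every state and impose the compressed equations separately for each tag. The tags come from Reed–Solomon codes placed at every scale of a tree over the layers. They ensure that escaped flow rarely shares a tag with the hidden route. About $D$ tags per layer suffice, which gives $m=D^{2+o(1)}$.

## 5 Stochastic gradient feedback

Suppose now that playing $x$ reveals $g_k(x_k)+\zeta_k$, where $\zeta_k\in[-1,1]$ has mean zero given the past. Define the feasible slope
$$|\nabla F|(x)=\sup_{x'\in\mathcal X\setminus\{x\}}\frac{(F(x')-F(x))_+}{\|x'-x\|_1}.$$
We say that $F$ satisfies the Łojasiewicz inequality with parameters $(c,\beta)$ if $F^\star-F(x)\le c\,|\nabla F|(x)^\beta$ on $\mathcal X$. This always holds with $(c,\beta)=(2,1)$.

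**Theorem 9.** *Let $N=O(\sqrt{m+1}\log^7(2KT))$ be the query bound of Theorem 1 for $\varepsilon=1/T$, and assume $T\ge N$. There is an algorithm that plays at most $N$ successive allocations during $T$ steps and recommends a point $\hat x$ with*
$$\mathbb E[F^\star-F(\hat x)]\le c\left(\frac{16N\log(2KT^2)}T\right)^{\beta/2}+\frac4T$$
*for every pair $(c,\beta)$ that $F$ satisfies. The algorithm knows neither $c$ nor $\beta$.*

The lower bound also applies to cumulative reward. Suppose a policy has expected average regret at most $\varepsilon/3$ and switches allocation at most $N$ times. Without noise, it can be simulated with $N+1$ queries. By concavity and Markov's inequality, the average of its plays is $\varepsilon$-optimal with probability at least $2/3$. On the sets of Theorem 2, it therefore needs $N+1\ge\mu^{1-\eta}/C$, however long the horizon is.

## 6 Conclusion

With separable returns, the number of allocations that must be tried grows only polylogarithmically with the number of resources and with the accuracy. It grows like the square root of the number of budgets, and this exponent cannot be improved.

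Two questions remain. Algorithm 1 uses fixed points and exponentially large nets, and we do not know a polynomial-time method with the same number of queries. Also, Theorem 9 bounds the error of the recommended allocation. We do not prove that the regret rate $T^{-\beta/2}$ of Fontaine et al. can be attained with equally few switches.

## Appendix A Proofs of the technical results

### A.1 Proof of Lemma 3

We maintain a point $x$ and a bound $G$ on its gap, starting with $G=2$. While $G>\varepsilon$, we simulate the local procedure with $\tau=G/4$ as follows.

Extend each $g_k$ to $\mathbb R$ by constants. Divide $[-1,1]$ into the central cell $[-\delta,\delta]$ and the cells $\pm(2^{-j-1},2^{-j}]$ for $0\le j<J$. Query $x$ once. To simulate a probe at $z$, query the $J$ feasible points $x+2^{-j}z$, $0\le j<J$.

For coordinate $k$, represent the central cell by $0$, and every other cell by the first queried offset that falls in it. Cells that are never reached get arbitrary representatives at the end. On a cell with representative $p$, set $h_k'=g_k(x_k+p)$. This is a non-increasing step function, and it is known on $I_k$ at all times. Since the procedure is deterministic, the simulation is a valid run on the resulting $H$.

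Outside the central cell, the representative of $u$ lies between $u/2$ and $2u$. Put $\varphi_k(u)=\int_0^ug_k(x_k+w)\,dw$. Integration gives, for either sign of $u$,
$$\tfrac12\varphi_k(2u)-2\delta\le h_k(u)\le2\varphi_k(u/2)+2\delta .$$
If the run finds $z\in B\cap\mathcal Z$ with $H(z)\ge\tau/18$, replace $x$ by $x+z/2$. This increases $F$ by at least $\tau/36-K\delta\ge G/288$.

Otherwise $\max_{\mathcal Z}H<\tau$. Evaluating $H$ at $(x^\star-x)/2$, where $x^\star$ is optimal, gives $F^\star-F(x)<G/2+4K\delta$. In both cases, $G$ may be replaced by $287G/288$. ∎

### A.2 Proof of Lemma 4

Fix a side with $\tilde c_i\ge\delta$, and put $U=\ell_i(Z)\le1$ and $c=\mathbb EU_+$. Then $c\ge\delta/2$ and $\mathbb EU_-\le2c$. Let $\bar U_l$ be the average of $l$ independent copies of $U$, and set
$$p_l=\mathbb P(U\ge9cl)\le\frac1{9l},\qquad \pi_l=\mathbb P(\bar U_l\ge c/2).$$
Consider the event that a given copy is at least $9cl$, no other copy is, and the negative parts of the other copies sum to at most $8cl$. By independence and Markov's inequality, its probability is at least $p_l(1-\frac19-\frac14)\ge p_l/2$. These $l$ events are disjoint, and each implies $\bar U_l\ge c$. Hence $\pi_l\ge lp_l/2$.

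Splitting the range of $U$ dyadically gives
$$c\le\frac c2+9c\,\pi_1+\sum_{j=0}^J18c\,2^jp_{2^j}\le\frac c2+45c\sum_{j=0}^J\pi_{2^j}.$$
Now draw $j$ uniformly from $\{0,\dots,J\}$ and average $2^j$ copies of $Z$. The resulting point lies in $\mathcal Z$. With probability at least $1/(90(J+1))$, it has $\ell_i\ge c/2\ge\tilde c_i/4$. By a union bound, some set of $\lceil90(J+1)\log4K\rceil$ such points serves all the required sides. ∎

### A.3 Proof of Lemma 5

Write $\mathcal X=\{x'\ge0:\bar Ax'\le\bar b\}$ by appending two rows for the simplex equation. Put $\Gamma_k(y)=\max_{u\in I_k}(h_k(u)-y_ku)\ge0$. Since $B\subset\{z\ge-x\}$, linear programming duality gives
$$\max_{B\cap\mathcal Z}H=\min_{p\ge0}\Big\{\sum_k\Gamma_k(\bar A^\top p)+\langle p,\bar b-\bar Ax\rangle\Big\}.$$
Finitely many hyperplanes $(\bar A^\top p)_k=\alpha$, with $|\alpha|\le1$, cut the orthant into cells on which this objective is affine. The minimum is attained at a vertex of a cell. A vertex solves a nonsingular system whose right-hand side has entries in $[-1,1]$, and whose matrix belongs to a finite list determined by $A$. Thus $y=\bar A^\top p$ is bounded by some $R(A)$. Since $\langle y,z\rangle\le\langle p,\bar b-\bar Ax\rangle$ on $\mathcal Z$, the first claim follows.

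Now let $y$ be any certificate, and put $\rho_k(u)=\bar h_k(u)-y_ku$. Because $\sigma_{k,+}+\sigma_{k,-}\le0$, at most one side of $k$ has $\gamma_i>0$. If neither does, then $\rho_k\le\Gamma_k$ everywhere. If side $i$ does, the tangent at that end of $I_k$ gives
$$\rho_k(z_k)\le\Gamma_k+\gamma_i(\ell_i(z)-a_i).$$
Both terms in (1) are nonnegative, so taking $z=0$ and summing proves (a).

For $z\in Q$ we have $\sum_k\rho_k(z_k)\ge\tau-\max_{\mathcal Z}\langle y,\cdot\rangle\ge0$. With (1), this gives $\sum_i\gamma_i\ell_i(z)\ge\tau-\tau/18$. Take expectations, use $\mathbb E\ell_i(Z)=c_i-c_{\bar\imath}$, and add $\langle\gamma,c\rangle$ to both sides. This proves (b).

Finally, since $\sum_k\rho_k(Z_k)\ge0$,
$$\mathbb E\sum_k|\rho_k(Z_k)|\le2\,\mathbb E\sum_k\rho_k(Z_k)_+\le2M(y).$$
The values of $\rho_k(Z_k)$ for $y$ and for $y'$ differ by $|y_k-y_k'||Z_k|$. The triangle inequality proves (c). ∎

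### A.4 Proof of Lemma 6

Parametrize $V$ by $y_k=\langle b_k,p\rangle$ with $p\in\mathbb R^{\dim V}$. No $b_k$ vanishes, because $V$ contains the all-ones vector. Consider the equations
$$\omega_k=(b_k^\top G^{-1}b_k)^{1/2},\qquad G=\sum_l\frac{d_l}{\omega_l}b_lb_l^\top .$$
In logarithmic coordinates and the supremum norm, the right-hand side is $\frac12$-Lipschitz in each of $\omega$ and $d$, as in Cohen and Peng (2015). There is thus a unique solution, and it is continuous in $d$. It satisfies $\sum_kd_k\omega_k=\operatorname{tr}(G^{-1}G)=\dim V$.

Define three norms on $V$:
$$|y|_1=\sum_kd_k|y_k|,\qquad|y|_2^2=p^\top Gp=\sum_k\frac{d_ky_k^2}{\omega_k},\qquad|y|_\infty=\max_k\frac{|y_k|}{\omega_k}.$$
Each functional $y_k/\omega_k$ has norm $1$ with respect to $|\cdot|_2$. Hence $|y|_\infty^2\le|y|_2^2\le|y|_1|y|_\infty$.

Let $w=\sqrt{2\log4K}$. The set $\{|y|_\infty\le w\}$ has standard Gaussian measure at least $\frac12$ in $(V,|\cdot|_2)$. By symmetry and Jensen's inequality, its translate by $y$ has measure at least $\frac12e^{-|y|_2^2/2}$.

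Take a set of $|\cdot|_1$-diameter at most $1$ and $|\cdot|_\infty$-diameter at most $\alpha$. After a translation, it lies in $\{|y|_2\le\sqrt\alpha\}$. Choose points in it at mutual $|\cdot|_\infty$-distance more than $\alpha/4$, and scale them by $8w/\alpha$. The corresponding translates are disjoint, so there are at most $2e^{32w^2/\alpha}$ such points. A maximal choice splits the set into at most that many parts of $|\cdot|_\infty$-diameter at most $\alpha/2$.

Normalize $\rho=1$, and apply this for $\alpha=1,\frac12,\frac14,\dots$ while $\alpha>1/\Lambda$. The number of parts is $\exp(O(\Lambda\log2K))$. Keep one point from each. ∎

### A.5 Proof of Proposition 8

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(u)=1/(|u|+\delta)$. Then $\Psi(z)=\sum_k\psi(z_k)$ lies in $[0,2\log(1+1/\delta)]$ on $\mathcal Z$.

Start from $z^0=0$. At step $t$, probe the minimizer $z^t$ of $\Psi$ on $\{z\in\mathcal Z:\overline H(z/2)\ge\tau/2\}$. Stop if this set is empty, which implies $\max_{\mathcal Z}H<\tau$, or if $H(z^t/2)\ge\tau/4$.

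If step $t$ does not stop, then $\overline H-H\ge\tau/4$ at $z^t/2$ before the probe. The coordinates with $z_k^t/2\notin I_k$ therefore have $\sum|z_k^t|\ge\tau/4$. For such a coordinate, $u=|z_k^t|$ exceeds $2\delta$, and $z_k^{t-1}\in I_k$. The Bregman divergence of $\psi$ from $z_k^{t-1}$ to $z_k^t$ is thus at least
$$\int_{u/2}^u\frac{u-w}{w+\delta}\,dw\ge\frac u{12}.$$
The sets are nested and convex, so $\Psi(z^t)-\Psi(z^{t-1})$ is at least the sum of these divergences, hence at least $\tau/48$. ∎

## Appendix B Proof of Theorem 2

The notation of this appendix is independent of Section 3.

### B.1 The feasible set

Fix an integer $d\ge1$ and a large power of two $p$. Put
$$D=p^d,\qquad n=D^3,\qquad u=\log_2n,\qquad S=Du,\qquad\kappa=3d(d+1).$$
A *route* is a sequence of $u$-bit labels $w_0=0,w_1,\dots,w_D$. *Stage* $j\in\{0,\dots,D-1\}$ writes $w_{j+1}$, one bit at a time.

Arrange the stages as the leaves of a complete $p$-ary tree of depth $d$. The nodes of this tree are intervals of stages. The *stack* at stage $j$ lists the $d+1$ labels $w_a$, where $a$ runs over the first stages of the intervals containing $j$. It determines the stack at each of these first stages. Together with $w_{j+1}$, it also determines the stack at stage $j+1$.

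For $0\le l<u$, the *state* at layer $ju+l$ consists of the stack at stage $j$ and the first $l$ bits of $w_{j+1}$. The state at layer $S$ is $w_D$. The states that occur on routes form a layered graph, with a single initial state and two edges leaving each non-final state.

The resources are the edges of this graph, and there are at most $2Sn^{d+2}$ of them. The *load* of edge $k$ is $Sx_k$. Inflows and outflows of states are sums of loads.

**Tags.** Identify a stack $s$ with a polynomial $\chi_s$ over $\mathbb F_p$ of degree less than $\kappa$. Index the children of each interval by $\mathbb F_p$. The root has the empty tag. If $I'$ is child number $e$ of $I$, and $s$ is the stack at the first stage of $I$, set
$$\operatorname{tag}(I')=(\operatorname{tag}(I),\chi_s(e)).$$
This tag takes at most $D$ values. It can be computed from the state at any layer of $I'$, and also from the state at the first layer of $I$.

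**Sketches.** Let $P$ be the least power of two with $P\ge4(d+2)u^2p\kappa^d$. A state has at most $(d+2)u$ bits. Use them as the coefficients of a polynomial over $\mathbb F_P$, as in the codes of Kautz and Singleton (1964).

We impose three families of equations.

- **(E1)** Each of the $S$ layers of edges has total load $1$.
- **(E2)** Fix a layer $0<\lambda<S$, a tag value for its stage, and $(e,v)\in\mathbb F_P^2$. The states of that layer which have this tag, and whose polynomial takes the value $v$ at $e$, have equal total inflow and outflow.
- **(E3)** Fix an interval $I'$ with parent $I$, a layer $\lambda$ of $I'$, and a tag value. The states that give $I'$ this tag have the same total outflow at layer $\lambda$ as at the first layer of $I$.

Every route, with load $1$ on its edges, satisfies these equations. They can be written with at most
$$m_0=6SDP^2=O_d(D^{2+2/d}\log^5D)$$
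inequalities, and they define $\mathcal X$.

### B.2 The returns

Let $\pi_0,\dots,\pi_{D-1}$ be independent uniform permutations of the labels. The *true route* is given by $w^\star_{j+1}=\pi_j(w_j^\star)$.

Every state of stage $j$ contains a current label $w_j$. An edge leaving it is *wide* if the bit it writes is the corresponding bit of $\pi_j(w_j)$, and *narrow* otherwise. Put $\theta=1/(32S)$. Wide edges have $g_k=1$. On a narrow edge, $g_k$ equals $1$ up to load $\theta$, decreases linearly to $0$ at load $2\theta$, and stays at $0$. Thus $F^\star=1$, attained by the true route.

**Lemma 10.** *If $x\in\mathcal X$ has gap at most $1/(16S)$, then the final state $w_D^\star$ has inflow at least $3/4$.*

*Proof.* Let $z_\lambda$ be the load of the narrow edge leaving the true state of layer $\lambda$. The gap is at least $S^{-1}\sum_\lambda(z_\lambda-2\theta)$, so $\sum_\lambda z_\lambda\le1/8$.

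Let $o_\lambda$ be the outflow of the true state of layer $\lambda$, and let $o_S$ be the inflow of $w^\star_D$. Put
$$\Delta_\lambda=(o_\lambda-o_{\lambda+1})_+,\qquad\Delta=\sum_\lambda\Delta_\lambda .$$
Since $o_0=1$, it suffices to prove $\Delta\le1/4$.

Let $E_\lambda$ be the outflow of the other states of layer $\lambda$ that give its stage the true tag. Sum (E2), for this tag, over the $P$ points on the graph of the true state's polynomial. The true state is counted $P$ times, and every other state at most $(d+2)u$ times. The inflow of the true state is at least $o_{\lambda-1}-z_{\lambda-1}$. Therefore
$$\Delta_{\lambda-1}\le z_{\lambda-1}+\frac{E_\lambda}{4up\kappa^d}\quad(0<\lambda<S),\qquad\Delta_{S-1}\le z_{S-1}. \tag{8}$$

For an interval $I$, let $M_I$ be the outflow of the states that give $I$ its true tag. By (E1) and (E3), it is the same at all layers of $I$. Let $o_I$ be the true state's outflow at the first layer of $I$, and put $E_I=M_I-o_I$ and $\Delta_I=\sum_{\lambda\in I}\Delta_\lambda$.

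At the first layer of $I$, a state is just a stack. A false stack gives fewer than $\kappa$ children their true tag, and gives none their true tag unless it also does so for $I$. By (E3),
$$\sum_{I'\text{ child of }I}(M_{I'}-o_I)\le\kappa E_I .$$
Since $o_I-o_{I'}\le\Delta_I$, it follows that $\sum_{I'}E_{I'}\le\kappa E_I+p\Delta_I$.

At the root, $E_I=0$. Summing level by level gives $\sum_{\text{stages }I}E_I\le p\kappa^d\Delta$. Within a stage $I$ we have $E_\lambda\le E_I+\Delta_I$. Hence
$$\sum_\lambda E_\lambda\le2up\kappa^d\Delta .$$
Summing (8) now gives $\Delta\le\frac18+\frac\Delta2$. ∎

### B.3 Following the permutations

The next lemma is a pointer-chasing bound (compare Carolan et al., 2024). It allows a constant fraction of each permutation to be inspected.

**Lemma 11.** *Suppose an algorithm runs for $r\le D/8$ rounds, and in each round asks for fewer than $q$ values $\pi_j(w)$ of each permutation, where $q$ is an integer. If $n\ge16rq$, it finds $w_D^\star$ with probability at most $\frac14+\frac2n$.*

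*Proof.* We may assume that the algorithm is deterministic. Call a pair $(j,w)$ *known* once $\pi_j(w)$ has been requested. Let $\phi_t$ be the number of initial pairs of the true route that are known after round $t$. In each round, we also grant the first unknown pair of the true route.

Consider round $t+1$, with $j=\phi_t<D$. Let $U$ be the set of labels not yet seen as values of $\pi_j$ before this round. Then $|U|\ge n/2$. For $v\in U$, let $\Gamma_t(v)$ be the maximal chain
$$(j+1,v),\ (j+2,\pi_{j+1}(v)),\ \dots$$
of pairs known after this round. These chains are disjoint. Let $\Gamma_t$ be their union, and set $\Gamma_t=\emptyset$ if $\phi_t=D$.

Given the past and this round's answers for the later stages, $w^\star_{j+1}$ is uniform on $U$. Also $\phi_{t+1}-\phi_t=1+|\Gamma_t(w^\star_{j+1})|$. Hence
$$\mathbb E[\phi_{t+1}-\phi_t]\le1+\tfrac2n\mathbb E|\Gamma_t| .$$

The sets $\Gamma_t$ are disjoint. Indeed, suppose a pair lies in both $\Gamma_t$ and $\Gamma_{t'}$ with $t<t'$, and put $j'=\phi_{t'}>\phi_t$. Tracing its chain in $\Gamma_t$ backwards shows that its label at stage $j'+1$ was already seen as a value of $\pi_{j'}$ before round $t'+1$. This contradicts the definition of $\Gamma_{t'}$.

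At most $Drq$ pairs are ever known. So $\mathbb E\phi_r\le r+2Drq/n\le D/4$, and $\mathbb P(\phi_r=D)\le1/4$.

If $j=\phi_r<D$, condition also on all the permutations after $\pi_j$. Then $w_D^\star$ is still uniform on at least $n/2$ labels, so a guess succeeds with probability at most $2/n$. ∎

### B.4 End of the proof

An edge with load at most $\theta$ returns the same value and slope in every instance. By (E1), fewer than $q=u/\theta=32Du^2$ edges per stage have a larger load. A query can therefore be simulated by one round of Lemma 11.

For $r=D/8$ and large $p$, we have $n=D^3\ge16rq$. By Lemmas 10 and 11, $D/8$ queries cannot produce a gap of at most $1/(16S)$ with probability $2/3$.

Given $\eta$, take $d=\lceil2/\eta\rceil$ and the largest $p$ for which $\sqrt{m_0}<\mu$. Then $m_0\le m$ and $16S\le\sqrt{m_0}\le1/\varepsilon$. Since $\sqrt{m_0}=O_d(D^{1+2/d})$, the maximality of $p$ gives $D=\Omega_d(\mu^{1-\eta})$.

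The construction uses at most $\mu^{3d+7}$ resources. Pad it with trivial constraints and with unused resources, which (E1) forces to zero. ∎

## Appendix C Proof of Theorem 9

We turn noisy answers into exact answers for a nearby objective, in the spirit of Kerger et al. (2024).

Run the algorithm of Theorem 1 with $\varepsilon=1/T$, and repeat each query $\lfloor T/N\rfloor$ times. Put $\xi=\sqrt{4N\log(2KT^2)/T}$. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$ all empirical means are within $\xi$ of the true slopes. We work on this event.

For coordinate $k$, define $g^-(u)$ as the largest earlier answer at a point $\ge u$, or $-1$ if there is none. Define $g^+(u)$ as the smallest earlier answer at a point $\le u$, or $1$ if there is none. Answer a query at $u$ by projecting its empirical mean onto $[g^-(u),g^+(u)]$. The answers remain monotone. By induction, $g^-\le g_k+\xi$ and $g^+\ge g_k-\xi$, so each answer is within $\xi$ of the truth.

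At the end, let $\tilde g_k(u)$ be the projection of $g_k(u)$ onto $[g^-(u),g^+(u)]$. This function is non-increasing, agrees with all the answers, and is within $\xi$ of $g_k$. The output $\hat x$ is $\varepsilon$-optimal for the corresponding objective. Hence
$$F(x')-F(\hat x)\le\varepsilon+\xi\|x'-\hat x\|_1\quad\text{for all }x'\in\mathcal X .$$

Let $x'$ maximize $F(x')-2\xi\|x'-\hat x\|_1$ over $\mathcal X$. Then $|\nabla F|(x')\le2\xi$, so $F^\star-F(x')\le c(2\xi)^\beta$. Moreover $2\xi\|x'-\hat x\|_1\le F(x')-F(\hat x)$, and the last display then gives $F(x')-F(\hat x)\le2\varepsilon$.

The gap of $\hat x$ is therefore at most $c(2\xi)^\beta+2/T$. The complementary event adds at most $2/T$ to its expectation. ∎
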